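# A Direct Stability Proof for Semismooth Predictor Corrector MPC under Quadratic Convergence and a Power-Law Cost Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suboptimal model predictive control performs a fixed number of optimizer iterations per sample, so the plant and the optimizer form a feedback loop. Liao-McPherson, Nicotra and Kolmanovsky stated that, for their semismooth predictor-corrector method, this loop is locally asymptotically stable once the number $\ell$ of corrector steps is large. Their argument uses input-to-state stability and a small gain theorem. We obtain the same conclusion from one Lyapunov inequality. Besides their standing assumptions, we use the uniform quadratic corrector estimate on which their argument also rests, and one new hypothesis: the stage cost is at least $a\|x\|^p$ for some $a>0$ and $p\ge1$. Any $\ell$ with $2^\ell>p$ then suffices. Two scalar examples show that neither condition can be deleted. In particular, the original statement is false without an additional hypothesis, even for $\mathcal C^\infty$ data.

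## I. Introduction

Model predictive control (MPC) [2] obtains each control input from an optimal control problem (OCP). When there is no time to solve the OCP, one can keep an estimate of its solution and improve it by a few iterations at every sample. This is suboptimal MPC. The estimate becomes part of the closed-loop state, and stability has to be proved for the plant and the optimizer together.

Early guarantees relied on feasible iterates that reduce the cost [3], or excluded inequality constraints [4]. Liao-McPherson, Nicotra and Kolmanovsky [1] treated inequality constraints using their semismooth predictor-corrector (SSPC) method [5]. Their main result, [1, Theorem 6], asserts asymptotic stability for all sufficiently large $\ell$. Its proof establishes input-to-state stability (ISS) of the optimizer, estimates its gain, imports an ISS theorem for the plant, and applies a nonlinear small gain theorem. The paper [6] follows the same route for other optimizers.

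The closest argument to ours is that of Zanelli, Tran-Dinh and Diehl [7], [8], who consider linearly convergent optimizers and short sampling times. In [8], a nominal Lyapunov function $V$ is comparable to $\|x\|^q$ and decays exponentially, and $V^{1/q}$ is Lipschitz. After constructing an invariant set and analyzing an auxiliary positive linear system, they obtain a Lyapunov function $V^{1/q}+\beta\|e\|$, where $e$ is the optimizer error. We take the idea of such a weighted sum from them. Exponential stability under fast sampling has since been studied through contractivity [9] and timescale separation [10].

This paper makes two contributions. The first is a short proof of the conclusion of [1, Theorem 6], given as Theorem 2. After a few Newton steps, the new optimizer error is of higher order than the decrease of the value function $V$. Hence $V$ plus a large multiple of $\|e\|$ is already a Lyapunov function. No ISS estimate, gain, comparison system or separate invariance argument is needed, and the ideal loop need not be exponentially stable. The proof uses the standing assumptions of [1], the quadratic corrector estimate used there (Assumption 5), and a power-law lower bound on the stage cost (Assumption 6). We prove the estimate when second derivatives are Lipschitz and strict complementarity holds at the equilibrium. In other cases it remains a hypothesis. Unlike [8], our argument does not cover linearly convergent optimizers.

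The second contribution explains why our hypotheses are not exactly those of [1]: **as printed, [1, Theorem 6] is false.** Theorem 4 shows that if either Assumption 5 or Assumption 6 is removed, asymptotic stability can fail for every $\ell$.

## II. Problem Setting and Control Strategy

We use the setting of [1]. The plant is $x_{k+1}=f_d(x_k,u_k)$, with states in $X\subset\mathbb R^{n_x}$ and inputs in $U\subset\mathbb R^{n_u}$. The OCP at the state $x$ is

$$
\begin{aligned}
\min_{\xi,u}\quad & J(\xi,u)=V_f(\xi_N)+\sum_{i=0}^{N-1}l(\xi_i,u_i)\\
\text{s.t.}\quad & \xi_0=x,\qquad c_N(\xi_N)\le0,\\
& \xi_{i+1}=f_d(\xi_i,u_i),\quad c(\xi_i,u_i)\le0,\quad i=0,\dots,N-1.
\end{aligned}\tag{1}
$$

Let $Z=\{(x,u)\mid c(x,u)\le0\}$ and $X_f=\{x\mid c_N(x)\le 0\}$.

**Assumption 1.** The sets $X$ and $U$ are compact and contain the origin, $Z\subseteq X\times U$, and $f_d(0,0)=0$.

**Assumption 2.** The data $f_d,l,V_f,c,c_N$ are $\mathcal C^2$.

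**Assumption 3.** We have $l(0,0)=0$, and $l(x,u)\ge\alpha_l(\|x\|)$ on $X\times U$ for some $\alpha_l\in\mathcal K_\infty$. The terminal cost is a control Lyapunov function on $X_f\ni0$. That is, $V_f(0)=0$, $V_f\ge0$ on $X_f$, and each $x\in X_f$ admits an input $u$ with

$$(x,u)\in Z,\qquad f_d(x,u)\in X_f,\qquad V_f(f_d(x,u))+l(x,u)\le V_f(x).$$

Let $\Gamma$ be the set of states at which (1) is feasible. For $x\in\Gamma$, let $V(x)$ be the optimal value and $\kappa(x)$ the first input of a global minimizer. With an input error $d$, the plant becomes

$$x^+=f(x,d):=f_d(x,\kappa(x)+d).\tag{2}$$

## III. Background

With $w=(\xi,u)$, write the constraints of (1) as $g(w,x)=0$ and $h(w)\le0$. Let $z=(w,\lambda,v)$ and $\mathcal L(z,x)=J+\lambda^Tg+v^Th$. The Karush-Kuhn-Tucker (KKT) conditions are

$$\nabla_w\mathcal L=0,\qquad g=0,\qquad h\le0,\quad v\ge0,\quad v^Th=0.$$

We use three standard properties of a KKT point.

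- The *linear independence constraint qualification* (LICQ) holds if the rows of $\nabla_wg$ and the gradients of the active $h_i$ are linearly independent.
- The *strong second order sufficient condition* (SSOSC) holds if $\nabla_w^2\mathcal L$ is positive definite on $\{\delta w\mid\nabla_wg\,\delta w=0,\ \nabla h_i\,\delta w=0\text{ whenever }v_i>0\}$.
- *Strict complementarity* holds if $(h_i,v_i)\ne(0,0)$ for all $i$. This is so, for example, when no inequality is active.

As in [1], $S(x)$ denotes the KKT point belonging to the global minimizer. There $S$ is taken to be a well defined function. We need to assume this only at $x=0$.

**Assumption 4.** The LICQ and the SSOSC hold at every KKT point with $x\in\Gamma$. At $x=0$ the global minimizer is unique and belongs to a KKT point $S(0)$.

The stability proof uses one external result, Robinson's sensitivity theorem, which is also used in [1].

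**Theorem 1** ([11]; see also [12, Section 2G]). *Let the data be $\mathcal C^2$, and let the LICQ and the SSOSC hold at a KKT point $\bar z$ for the parameter $\bar x$. Then $\bar z$ has a neighbourhood that contains exactly one KKT point for each $x$ near $\bar x$, and this point is a Lipschitz function of $x$.*

The next lemma collects standard facts about ideal MPC, cf. [2].

**Lemma 1.** *Under Assumptions 1–4, $S$ and $V$ are well defined and Lipschitz on a neighbourhood of the origin, $V(0)=0$, $f(0,0)=0$, and*

$$0\le V(f(x,0))\le V(x)-l(x,\kappa(x))\qquad\text{for all }x\in\Gamma.\tag{3}$$

*Proof.* Shifting an optimal sequence and appending the input from Assumption 3 gives (3). Applying that assumption $N$ times gives $V(0)\le V_f(0)=0$. By (3), $V(x)\ge\alpha_l(\|x\|)$ and $V(f(0,0))=0$, so $f(0,0)=0$.

Theorem 1 provides a Lipschitz branch of KKT points through $S(0)$. These points are feasible, so $\Gamma$ is a neighbourhood of $0$ and $V(x)\to0$ as $x\to0$. By compactness and uniqueness, all global minimizers converge to the one at $x=0$ as $x\to0$. The LICQ persists near that point, so they are KKT points whose multipliers also converge. They therefore lie on the branch. Thus $S$ is Lipschitz near $0$, and so is its cost $V$. ∎

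## IV. The Semismooth Predictor Corrector Method

Let $\psi(s,t)=s+t-\sqrt{s^2+t^2}$ be the Fischer-Burmeister function [13]. The KKT points are the zeros of

$$F(z,x)=\big(\nabla_w\mathcal L,\ g,\ (\psi(-h_i,v_i))_i\big).$$

The method uses the following generalized derivatives of $F$ with respect to $z$ and $x$:

$$
B(z,x)=\begin{bmatrix}\nabla_w^2\mathcal L&\nabla_wg^T&\nabla h^T\\ \nabla_wg&0&0\\-\operatorname{diag}(\nu)\nabla h&0&\operatorname{diag}(\mu)\end{bmatrix},\qquad
A=\begin{bmatrix}0\\ \nabla_xg\\0\end{bmatrix}.
$$

Here $(1-\nu_i,1-\mu_i)$ is the unit vector in the direction of $(-h_i,v_i)$, or any unit vector if that pair is zero. The matrix $A$ is constant because $x$ enters (1) only through $\xi_0=x$.

When the state moves from $x$ to $x^+$, the predictor replaces the estimate $z$ by

$$\bar z=z-B(z,x)^{-1}A\,(x^+-x).\tag{4}$$

The new estimate $z^+$ is obtained from $\bar z$ by applying the corrector $\mathcal N(\cdot,x^+)$ a total of $\ell$ times, where

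$$\mathcal N(z,x)=z-B(z,x)^{-1}F(z,x).\tag{5}$$

The applied input is $Hz$, where $H$ extracts $u_0$. Define the errors

$$e=z-S(x),\qquad\bar e=\bar z-S(x^+),\qquad e^+=z^+-S(x^+).$$

The plant-optimizer system studied in [1] is then

$$(x,e)\mapsto(x^+,e^+),\qquad x^+=f(x,He).\tag{6}$$

## V. Error Properties of the SSPC Method

A first order bound on the predictor is enough for our purposes.

**Lemma 2.** *Under Assumptions 1–4, the matrices $B(z,x)$ have uniformly bounded inverses near $(S(0),0)$. There is $C>0$ such that, for $x$, $x^+$ and $e$ near zero,*

$$\|\bar e\|\le\|e\|+C\|x^+-x\|.\tag{7}$$

*Proof.* The first claim is classical [14], and the Appendix gives its short proof. For the second, (4) gives $\bar e=e+S(x)-S(x^+)-B^{-1}A(x^+-x)$, and $S$ is Lipschitz. ∎

For the corrector we use the following estimate. It is used in [1, Section IV and Remark 2] on all of $\Gamma$, and it is the source of the set $\mathcal E$ in the statement of [1, Theorem 6]. We need it only near the origin.

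**Assumption 5.** There are $\eta>0$ and a ball $\mathcal E=\{e\mid\|e\|\le\varepsilon\}$, $\varepsilon>0$, such that for all $x$ near $0$ and all $z\in S(x)+\mathcal E$ the corrector is defined and

$$\|\mathcal N(z,x)-S(x)\|\le\eta\|z-S(x)\|^2.\tag{8}$$

We always shrink $\varepsilon$ so that $\eta\varepsilon\le1/2$. The corrector errors then stay in $\mathcal E$, and

$$\eta\|e^+\|\le(\eta\|\bar e\|)^{2^\ell}\qquad\text{if }\bar e\in\mathcal E.\tag{9}$$

The usual Newton argument verifies this assumption in the nondegenerate case.

**Lemma 3.** *Let Assumptions 1–4 hold, with strict complementarity at $S(0)$. Then $\|\mathcal N(z,x)-S(x)\|=o(\|z-S(x)\|)$, uniformly for $x$ near $0$. If the second derivatives of the data are also locally Lipschitz, then Assumption 5 holds.*

*Proof.* The function $\psi$ is smooth away from $(0,0)$. So near $(S(0),0)$ the map $F$ is $\mathcal C^1$ and $B=\nabla_zF$. Since $F(S(x),x)=0$,

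$$\mathcal N(z,x)-S(x)=B(z,x)^{-1}\int_0^1\big[B(z,x)-B(S(x)+te,x)\big]e\,dt .$$

The inverse is bounded by Lemma 2. The bracket tends to zero uniformly as $e\to0$, and it is $O(\|e\|)$ when $B$ is Lipschitz. ∎

## VI. Stability Properties of Suboptimal MPC

The following hypothesis is the only one that has no counterpart in [1].

**Assumption 6.** There are $a>0$ and $p\ge1$ such that $l(x,u)\ge a\|x\|^p$ on $Z$.

**Theorem 2.** *Let Assumptions 1–6 hold, and let $\ell^*$ be the least integer with $2^{\ell^*}>p$. For every $\ell\ge\ell^*$, the origin is an asymptotically stable equilibrium of (6). It attracts a positively invariant neighbourhood $\mathcal R\subset\Gamma\times\mathcal E$ that does not depend on $\ell$.*

*Proof.* Put $s=\max\{\|x\|,\|e\|\}$. The estimates below hold for small $s$, uniformly in $\ell\ge\ell^*$.

By Lemma 1, $V$ and $f$ are Lipschitz near the origin. So (3) and Assumption 6 give a constant $K\ge0$ with

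$$V(x^+)\le V(x)-a\|x\|^p+K\|e\|.\tag{10}$$

Since $f(0,0)=0$, we have $x^+=O(s)$, and hence $\bar e=O(s)$ by (7). Then (9) gives

$$\|e^+\|=O\big(s^{2^{\ell^*}}\big)=o(s^p).\tag{11}$$

Define

$$W(x,e)=V(x)+(K+a)\|e\|.$$

For $s\le1$ we have $\|x\|^p+\|e\|\ge s^p$. By (10) and (11), there is therefore $r\in(0,\min\{1,\varepsilon\}]$ such that

$$W(x^+,e^+)-W(x,e)\le-a\|x\|^p-a\|e\|+o(s^p)\le-\tfrac a2s^p\qquad\text{if }s\le r.\tag{12}$$

Let $\mathcal R=\{(x,e)\mid x\in\Gamma,\ W(x,e)<ar^p\}$. This is a neighbourhood of the origin, where $W$ is continuous and zero. By (3), $W\ge a\|x\|^p+a\|e\|$, so on $\mathcal R$ we have $s<r$ and $W\ge as^p$. Thus $\mathcal R\subset\Gamma\times\mathcal E$, and $\mathcal R$ is invariant by (12). Along every trajectory in $\mathcal R$,

$$as_k^p\le W(x_0,e_0)\qquad\text{and}\qquad\tfrac a2\sum_{k\ge0}s_k^p\le W(x_0,e_0).$$

The first inequality gives stability and the second gives convergence. ∎

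**Remark 1.** Assumption 6 holds with $p=2$ for the usual positive definite quadratic costs. It also follows from Assumptions 1 and 3 whenever $l$ and $c$ are real analytic. Indeed, Łojasiewicz's inequality [15, Theorem 6.4] says that if $\varphi_1,\varphi_2$ are continuous subanalytic functions on a compact subanalytic set and $\varphi_1^{-1}(0)\subseteq\varphi_2^{-1}(0)$, then $|\varphi_1|\ge a|\varphi_2|^p$ for some $a,p>0$. Apply this to $l$ and $\|x\|$ on $Z$, and increase $p$ if necessary. By Lemma 3, for analytic data with strict complementarity at $S(0)$, Theorem 2 therefore needs only Assumptions 1–4.

For $p=2$, the same proof can be applied to $\sqrt V$, a substitution due to [7]. One corrector step is then enough, which is consistent with the simulations in [1].

**Corollary 1.** *Let Assumptions 1–4 hold, together with Assumption 6 for $p=2$. If either Assumption 5 or strict complementarity at $S(0)$ holds, then the origin of (6) is asymptotically stable for every $\ell\ge1$.*

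*Proof.* Near $0$ we have $V(x)=\mathcal L(S(x),x)$ with $S$ Lipschitz. At $S(x)$, the only nonzero entries of $\nabla_z\mathcal L$ correspond to multipliers of inactive constraints, and these multipliers stay zero nearby. Hence $\nabla V(x)=\nabla_x\mathcal L(S(x),x)$. This is Lipschitz and vanishes at the minimizer $x=0$.

So there is $b>0$ with $\|\nabla V(x)\|\le b\|x\|$ near $0$ and, since $V$ is bounded, with $a\|x\|^2\le V(x)\le b\|x\|^2$ on $\Gamma$. It follows that $\sqrt V$ is Lipschitz near $0$. By (3), for $x\ne0$,

$$\sqrt{V(x)}-\sqrt{V(f(x,0))}\ge\frac{a\|x\|^2}{2\sqrt{V(x)}}\ge\frac a{2\sqrt b}\|x\|.$$

Moreover $e^+=o(s)$, by (7) together with (9) or Lemma 3. The proof of Theorem 2 now applies with $(V,a,p)$ replaced by $(\sqrt V,\ a/(2\sqrt b),\ 1)$. ∎

The constraint satisfaction result [1, Theorem 7] also needs no ISS estimate. As in [1], the error bounds are now assumed on the whole region considered, and the state increments are restricted.

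**Theorem 3.** *Let Assumptions 1–4 hold. Let $\Omega\subseteq\Gamma$ and $\bar d>0$ satisfy $f(x,d)\in\Omega$ for all $x\in\Omega$ and $\|d\|\le\bar d$. Suppose that $S$ is defined on $\Omega$, that (8) holds for $x\in\Omega$ and $z\in S(x)+\mathcal E$, and that (7) holds for $x,x^+\in\Omega$ whenever its right side is at most $\varepsilon$.*

*Then there are $\delta>0$ and $\bar\ell$ such that, for $\ell\ge\bar\ell$, every trajectory with*

$$x_0\in\Omega,\qquad\|e_0\|\le\delta,\qquad\sup_k\|x_{k+1}-x_k\|\le\varepsilon/(2C)$$

*satisfies $x_k\in\Omega$ for all $k$. If in addition Assumptions 5 and 6 hold, $\Omega$ is compact and $S$ is continuous on $\Omega$, then $\delta$ and $\bar\ell$ can be chosen so that these trajectories converge to the origin.*

*Proof.* Take any positive $\delta\le\min\{\bar d,\varepsilon/2\}$ and any $\bar\ell$ with $2^{-\bar\ell}\varepsilon\le\delta$. If $x_k\in\Omega$ and $\|e_k\|\le\delta$, then $x_{k+1}\in\Omega$, and (7) puts the predictor error in $\mathcal E$. Each corrector step at least halves the error, so $\|e_{k+1}\|\le\delta$. Induction proves the first claim.

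For the second, take $\bar\ell\ge\ell^*$ and choose $\tau>0$ with $\{s\le\tau\}\subset\mathcal R$. Since $V$ is uniformly continuous on $\Omega$, we can take $\delta\le\tau$ so small that $V(f(x,d))\le V(f(x,0))+\alpha_l(\tau)/2$ for $x\in\Omega$ and $\|d\|\le\delta$. By (3), $V$ then falls by at least $\alpha_l(\tau)/2$ at each step with $\|x_k\|>\tau$. As $V\ge0$, the trajectory must enter $\mathcal R$. ∎

## VII. Counterexamples

The proof of [1, Theorem 6] observes that the optimizer gain $\gamma_2(s,\ell)$ tends to zero as $\ell\to\infty$. It infers that one $\ell$ gives $\gamma_1(\gamma_2(s,\ell))<s$ for all $s$, where $\gamma_1$ is the plant gain. However, the required $\ell$ can grow without bound as $s\to0$. We now show that the conclusion itself can fail.

**Theorem 4.** *There are two problems with $n_x=n_u=N=1$ such that:*

*(a) the first has $\mathcal C^\infty$ data and satisfies Assumptions 1–5;*

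*(b) the second satisfies Assumptions 1–4 and 6.*

*In both, for every $\ell\ge1$ and every sufficiently small $r>0$, system (6) has a trajectory with $x_k=(-1)^kr$ and $\|e_0\|=O(r)$. The origin is therefore not asymptotically stable for any $\ell$.*

For small $r$, these trajectories also meet the smallness conditions that [1] places on $e_0$ and on $x_{k+1}-x_k$.

*Proof.* The plant will contract only when the input is very close to optimal, closer than $\ell$ Newton steps can achieve.

*Construction.* We use three functions on $\mathbb R$:

- a smooth $\sigma$ with $\sigma(x)=x$ near $0$ and $|\sigma(x)|\le\min\{|x|,1/3\}$;
- a $\mathcal C^2$ function $\theta$ that vanishes on $(-\infty,0]$, is strictly increasing on $[0,\infty)$, and has $\theta(1)\le1$;
- a $\mathcal C^2$ function $\phi$ with $\phi(0)=\phi'(0)=0$ and $\phi''>0$.

The last two are specified below. With $y=u+x^2$ and $X=U=[-1,1]$, set

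$$
\begin{aligned}
f_d(x,u)&=-\sigma(x)\big[1-\theta\big(\theta(x^2)-y^2\big)\big],\\
l(x,u)&=x^2\theta(\theta(x^2))+\rho\,\phi(y),\\
V_f(x)&=x^2,\qquad c(x,u)=x^2+u^2-1,\qquad c_N(x)=x^2-\tfrac14.
\end{aligned}
$$

Choose $\rho>0$ so large that the reduced cost $J_x(u)=l(x,u)+f_d(x,u)^2$ has $J_x''(u)>0$ on $X\times U$. Since $J_x'(-x^2)=0$, its unique minimizer on $U$ is $u=-x^2$.

*The standing assumptions.* Assumptions 1 and 2 are immediate. Since $|f_d|\le1/3$ on $Z$, the terminal constraint is never active and $\Gamma=[-1,1]$.

For Assumption 3, take $\alpha_l(s)=s^2\theta(\theta(s^2))$. If $|x|\le1/2$, the input $u=-x^2$ is admissible. With $t=\theta(\theta(x^2))\in[0,1]$, it gives

$$V_f(f_d)+l\le x^2\big[(1-t)^2+t\big]\le x^2.$$

For Assumption 4, let $v_1$ be the multiplier of $c$. If $|x|<1$ and $c$ is active, then $\partial_uc=2u\ne0$, so the LICQ holds at every KKT point with $|x|<1$. The kernel of $\nabla_wg$ is spanned by $(\delta\xi_0,\delta\xi_1,\delta u)=(0,\partial_uf_d,1)$. On this vector the Hessian of the Lagrangian takes the value $J_x''(u)+2v_1>0$, so the SSOSC holds.

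If $|x|=1$, only $u=0$ is feasible, and $J_x'(0)>J_x'(-1)=0$. The stationarity condition $J_x'(u)+2v_1u=0$ fails, so there is no KKT point to check. (By Theorem 1, no problem satisfying Assumptions 1–4 has KKT points on the boundary of $\Gamma$.) Finally, the minimizer at $x=0$ is unique, $S(0)=0$, and no inequality is active there.

*The closed loop.* Fix $\ell$ and let $n(y)=y-\phi'(y)/\phi''(y)$, with iterates $n^j$. We will choose $\theta$ and $\phi$ so that, for all small $r>0$,

$$\sqrt{\theta(r^2)}<n^j(y)\le r^2\qquad\text{for }y\in[4r^2,5r^2]\text{ and }1\le j\le\ell.\tag{13}$$

Given (13), we claim that one closed-loop step preserves the conditions

$$|x|=r,\qquad\xi_0=x,\qquad\xi_1=-x,\qquad v=0,\qquad\sqrt{\theta(r^2)}<y\le r^2.\tag{14}$$

Near any point with $|\xi_0|=r$ and $u+\xi_0^2>\sqrt{\theta(r^2)}$, we have $f_d(\xi_0,u)=-\xi_0$ identically. In particular $x^+=-x$. At such a point, with $u$ small and $v=0$, the linear systems in (4) and (5) reduce as follows.

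- Both inequalities are strict, so $\nu_i=0$, $\mu_i=1$ and $\psi(-h_i,0)=0$. Hence $v$ stays zero.
- The equality constraints are locally linear, so the step yields $\xi_0=x^+$ and $\xi_1=-x^+$.
- The $u$ component of $\nabla_w\mathcal L$ is $\rho\phi'(y)$, and its differential is $\rho\phi''(y)(\delta u+2\xi_0\,\delta\xi_0)$.
- The two remaining rows determine the update of $\lambda$ uniquely.

In the predictor, $\delta\xi_0=-2x$, so $\delta u=4r^2$ and $y$ moves into $[4r^2,5r^2]$. In each corrector, $\delta\xi_0=0$, so $y$ is replaced by $n(y)$. By (13), every iterate stays in the region just described, and the last one satisfies (14). This proves the claim.

Start from $x=\xi_0=r$, $\xi_1=-r$, $u=0$ and zero multipliers. Then $y=r^2$, so (14) holds and $x_k=(-1)^kr$ for all $k$. Also $\|e_0\|=O(r)$ by Lemma 1. It remains to arrange (13).

*Problem (a).* Take $\theta(s)=\exp(-1/s)$ for $s>0$ and $\phi(y)=\exp(y)-1-y$. The data are $\mathcal C^\infty$, so Lemma 3 gives Assumption 5. For $0\le y\le1$,

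$$y^2/3\le n(y)=y-1+\exp(-y)\le y^2.$$

For small $r$, the iterates in (13) therefore lie in $[r^{2^{\ell+1}},r^2]$. The quantity $\sqrt{\theta(r^2)}=\exp(-1/(2r^2))$ is eventually smaller than any fixed power of $r$, so (13) holds.

*Problem (b).* Take $\theta(s)=s^3$ for $s>0$. Then Assumption 6 holds with $p=20$, and $\sqrt{\theta(r^2)}=r^3$. Near zero, let $\phi'(y)=y(1+1/\Lambda)$ with $\Lambda=-\log|y|$. Then $\phi''=1+\Lambda^{-1}+\Lambda^{-2}$ tends to $1$ as $y\to0$, and we extend $\phi''$ to a positive continuous function on $\mathbb R$. For small $y>0$,

$$n(y)=\frac y{1+\Lambda+\Lambda^2}.$$

If $r$ is small and $r^3<y\le5r^2$, the denominator lies between $5$ and $27\log^2r$. By induction on $j\le\ell$, the iterates in (13) satisfy

$$r^2\ge n^j(y)\ge\frac{4r^2}{(27\log^2r)^j}>r^3$$

for all sufficiently small $r$. This is (13). ∎

## VIII. Conclusions

Under the standing assumptions of [1], a uniform quadratic corrector estimate and a bound $l\ge a\|x\|^p$, the value function plus a multiple of the optimizer error is a local Lyapunov function for SSPC-based MPC whenever $2^\ell>p$. This replaces the ISS and small gain analysis by one inequality and gives an explicit iteration count. Neither of the two conditions can be deleted. Both are automatic for analytic data with strict complementarity at the equilibrium. We have not determined when the corrector estimate holds if some constraints are weakly active there.

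## Appendix

**Proof of the first claim of Lemma 2.** The set of allowed matrices $B(z,x)$ is locally bounded and has a closed graph. It therefore suffices to show that each allowed matrix at $(S(0),0)$ is nonsingular.

Suppose $B\,(\delta w,\delta\lambda,\delta v)=0$, and put $t_i=\nabla h_i\,\delta w$. The last block row reads $\nu_it_i=\mu_i\delta v_i$, where $\nu_i$ and $\mu_i$ are nonnegative and not both zero. Hence $t_i\delta v_i\ge0$ for every $i$. If $v_i>0$, then $(\nu_i,\mu_i)=(1,0)$ and $t_i=0$. If $h_i<0$, then $(\nu_i,\mu_i)=(0,1)$ and $\delta v_i=0$.

The second block row gives $\nabla_wg\,\delta w=0$. Multiplying the first block row by $\delta w^T$ then yields

$$\delta w^T\nabla_w^2\mathcal L\,\delta w=-\sum_it_i\delta v_i\le0,$$

so $\delta w=0$ by the SSOSC. The first block row is now a linear relation among the gradients of the equality constraints and the active inequalities. The LICQ gives $\delta\lambda=0$ and $\delta v=0$. ∎
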